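# On distribution-free lower bounds for prediction errors in regression with a unit root regressor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ing and Sin showed that, in regression on a unit root process with a fixed and sufficiently regular innovation law, least squares has final prediction error (FPE) $\sigma^2\{1+2/n+o(1/n)\}$. We ask whether the constant 2 can be lowered when the i.i.d. innovations have an arbitrary law, possibly depending on $n$. For normal disturbances independent of the regressor, we prove that no symmetric law gives a smaller minimax constant. No moments are assumed. The proof rests on the inequality $E\{X^2(1)/\int_0^1X^2\}\ge 2$ for nonzero symmetric Lévy processes, in which equality characterizes Brownian motion. Without symmetry the constant is still at least $3/4$, but skewed random walks bring it below $1.98$. Independence matters as well. For certain symmetric laws depending on $n$, the least squares constant decreases strictly with the squared contemporary correlation, and it falls below 2 in the random walk model.

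## 1. Introduction

Let the observations follow

$$y_t=\beta x_{t-1}+\varepsilon_t,\tag{1.1}$$

where $\beta$ is unknown, the $\varepsilon_t$ are i.i.d. with mean zero and variance $\sigma^2>0$, and

$$x_t=x_{t-1}+\sum_{j=0}^{t-1}c_j\omega_{t-j},\qquad x_0=0.\tag{1.2}$$

The coefficients are fixed, with $\sum|c_j|<\infty$ and $\sum c_j\ne0$. The $\omega_t$ are i.i.d. with a law $F$ other than the point mass at zero. We call $x_t$ a random walk if $c_0=1$ and the other $c_j$ vanish. From $(x_t,y_t)$, $t\le n$, we wish to predict $y_{n+1}$. The least squares predictor is $x_n\hat\beta_n$, where $\hat\beta_n=\sum_{t<n}x_ty_{t+1}/\sum_{t<n}x_t^2$.

Ing and Sin [5], extending work of Wei [14] and Ing [4], proved that

$$E(y_{n+1}-x_n\hat\beta_n)^2=\sigma^2\{1+2/n+o(1/n)\},\tag{1.3}$$

whatever the correlation between $\varepsilon_t$ and $\omega_t$. They assume centered innovations, moments of order above four, a smoothness condition on the innovation law, and a decay rate for the $c_j$. They identify the constant 2 through the accumulated prediction error (APE), whose logarithmic term is $2\sigma^2\log n$. Related expansions for infinite-order and nearly unstable autoregressions appear in [6] and [2].

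In (1.3) the law is held fixed, so the regressor eventually resembles Brownian motion. At a given sample size it may instead be dominated by a few jumps, and (1.3) then gives no information. To study this case, put

$$L_n=x_n^2\Big/\sum_{t=1}^{n-1}x_t^2,$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. If the $\varepsilon_t$ are normal and independent of $\{\omega_t\}$, a standard argument (Lemma 3) gives

$$\inf_{\hat y}\sup_{\beta\in\mathbb R}E(y_{n+1}-\hat y)^2=\sigma^2(1+E_FL_n).\tag{1.4}$$

The infimum is over all predictors, including those that know $F$, $\sigma^2$ and the $c_j$. Our question is how small $nE_FL_n$ can be. The main result is

$$\lim_{n\to\infty}\ \inf_{F\ \mathrm{symmetric}}nE_FL_n=2.\tag{1.5}$$

The closest earlier result is due to Mourtada [9]. For $m$ observations of $d$ i.i.d. regressors, he obtained the distribution-free lower bound $\sigma^2d/(m-d+1)$ for the minimax excess risk, and concluded that Gaussian designs are nearly the most favorable. His proof uses the exchangeability of the design points, which (1.2) lacks. The lower bounds of Rissanen [12] and of Ploberger and Phillips [11], the latter covering integrated regressors, concern accumulated loss in a fixed model. They do not bound the error at a specified date uniformly in $F$.

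Section 2 proves an exact inequality for Lévy processes, and Section 3 deduces (1.5) from it. Section 4 shows that skewed innovations can be more favorable than Gaussian ones by a constant factor, in contrast with [9], and bounds the possible gain. Section 5 shows that the insensitivity of (1.3) to contemporary correlation is not uniform in $F$.

## 2. A lower bound in continuous time

For a Lévy process $X$, define

$$Q(t)=\int_0^tX^2(u)\,du,\qquad \kappa(X)=E\{X^2(1)/Q(1)\}.$$

In this section $X$ is symmetric. Thus $Ee^{iaX(t)}=e^{-t\psi(a)}$, where

$$\psi(a)=\frac{va^2}{2}+\int(1-\cos ax)\,\nu(dx),$$

$v\ge0$, and $\nu$ is the Lévy measure. With $W$ a standard Brownian motion, define the random function

$$\Psi(a)=\int_0^1\psi(aW(u))\,du.$$

We need two lemmas. The first replaces the scaling property of Brownian motion by an inequality.

**Lemma 1.** *Let $g:[0,\infty)\to[0,\infty)$ be continuous and unbounded, with $g(0)=0$ and $g(a+b)\le g(a)+g(b)$. Then*

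$$\int_0^\infty g^2(a)e^{-g^2(a)}\frac{da}{a}\ge\frac12,\tag{2.1}$$

*with equality if and only if $g$ is linear.*

*Proof.* For $z>0$, let $a_z$ be the first point at which $g=z$. If $0<a<a_z$, then $g(a)+g(a_z-a)\ge z$. By the Cauchy–Schwarz inequality,

$$\frac{g^2(a)}{a}+\frac{g^2(a_z-a)}{a_z-a}\ge\frac{z^2}{a_z}.\tag{2.2}$$

Integrating over $(0,a_z)$ gives $\int_0^{a_z}g^2(a)\,da/a\ge z^2/2$. Since $g<z$ on $(0,a_z)$, the left side of (2.1) equals

$$\int_0^\infty2ze^{-z^2}\int_{\{g<z\}}g^2(a)\frac{da}{a}\,dz\ \ge\ \int_0^\infty z^3e^{-z^2}dz=\frac12.$$

If equality holds, then for almost every $z$, (2.2) is an equality for almost every $a$. This forces $g(a)=za/a_z$ on $[0,a_z]$. As $a_z\to\infty$, $g$ is linear. The converse is immediate. □

The next lemma uses the familiar device of linearizing a quadratic functional with an independent Brownian motion; see Donati-Martin and Yor [3].

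**Lemma 2.** *For all $a,t>0$,*

$$E\exp\{-a^2Q(t)/(2t)\}=Ee^{-t\Psi(a)}.\tag{2.3}$$

*If $v>0$ or $\nu(\mathbb R)=\infty$, then $Q(1)>0$ a.s. and*

$$\kappa(X)\ge1+2E\int_0^\infty\Psi(a)e^{-\Psi(a)}\frac{da}{a},\tag{2.4}$$

*with equality whenever $EX^2(1)<\infty$.*

*Proof.* Let $Z_1,\dots,Z_m$ be i.i.d. $N(0,1/m)$ and independent of $X$. Then

$$E\exp\Big\{-\frac{a^2}{2m}\sum_{j=1}^mX^2(tj/m)\Big\}=E\exp\Big\{ia\sum_{j=1}^mX(tj/m)Z_j\Big\}=E\exp\Big\{-\frac tm\sum_{j=1}^m\psi(aW(j/m))\Big\}.$$

For the second equality, sum by parts and integrate out the increments of $X$. Letting $m\to\infty$ proves (2.3).

If $\nu(\mathbb R)=\infty$, then $X$ jumps in $(0,1)$ a.s. If $v>0$, then $X(1/2)\ne0$ a.s. In both cases right continuity gives $Q(1)>0$ a.s.

Suppose that $EX^2(1)<\infty$. The function $t\mapsto\exp\{-a^2Q(t)/(2t)\}$ is locally absolutely continuous on $(0,\infty)$, with derivative

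$$-\frac{a^2}{2}\Big\{\frac{X^2(t)}t-\frac{Q(t)}{t^2}\Big\}\exp\{-a^2Q(t)/(2t)\}.$$

This expression is continuous in $L^1$ as a function of $t$. Also, $ye^{-ty}$ is bounded for $y\ge0$ and $t\ge1/2$. We may therefore differentiate both sides of (2.3) at $t=1$:

$$a^2E\big[\{X^2(1)-Q(1)\}e^{-a^2Q(1)/2}\big]=2E\{\Psi(a)e^{-\Psi(a)}\}.$$

Move the term containing the factor $Q(1)$ to the right and integrate against $da/a$. Since $\int_0^\infty ae^{-a^2q/2}da=1/q$, Tonelli's theorem gives equality in (2.4).

In general, let $X_b$ be $X$ with its jumps of absolute size above $b$ removed. The removed jumps are independent of $X_b$, so

$$\kappa(X)\ge e^{-\nu(|x|>b)}\kappa(X_b).$$

The equality just proved applies to $X_b$, and the corresponding $\Psi_b$ converges pointwise to $\Psi$ as $b\to\infty$. Fatou's lemma yields (2.4). □

**Theorem 1.** *Every symmetric Lévy process that is not identically zero satisfies*

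$$E\left\{\frac{X^2(1)}{\int_0^1X^2(u)\,du}\right\}\ge2.$$

*Equality holds if and only if $X$ is a multiple of Brownian motion.*

*Proof.* If $X$ is compound Poisson, it has exactly one jump in $[0,1]$ with positive probability. On this event the ratio is $1/(1-U)$ with $U$ uniform, so $\kappa(X)=\infty$.

Otherwise (2.4) applies. Write

$$\Psi(a)=\frac{va^2}2\int_0^1W^2(u)\,du+\frac12\int_0^1\!\!\int|e^{iaxW(u)}-1|^2\,\nu(dx)\,du.$$

The inequality $|e^{i(r+s)}-1|\le|e^{ir}-1|+|e^{is}-1|$ and Minkowski's inequality show that $g=\Psi^{1/2}$ is subadditive. It is also continuous and vanishes at zero. By (2.3), $Ee^{-\Psi(a)}\to P\{Q(1)=0\}=0$ as $a\to\infty$, so $g$ is unbounded a.s. Applying Lemma 1 to almost every path of $W$ gives $\kappa(X)\ge2$.

If $\kappa(X)=2$, then $g$ is linear a.s. Hence

$$0=E\{4\Psi(1)-\Psi(2)\}=2\int_0^1\!\!\int E\{1-\cos(xW(u))\}^2\,\nu(dx)\,du,$$

which forces $\nu=0$. Conversely, if $\nu=0$, both (2.1) and (2.4) are equalities. □

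**Remark 1.** Applied to $u\mapsto X(tu)$, Theorem 1 says that $E\{X^2(t)/Q(t)\}\ge2/t$ at every date $t$. Since $X^2/Q$ is the derivative of $\log Q$, the growth rate $2\log t$ that underlies the APE in [5] holds here as a lower bound at each instant. For a symmetric $\alpha$-stable process, $\Psi(a)$ is proportional to $a^\alpha$, and (2.4) gives $\kappa(X)\ge1+2/\alpha$.

## 3. A lower bound for the FPE

Put $f_j=c_0+\dots+c_j$ for $j\ge0$ and $f_j=0$ for $j<0$, so that $x_t=\sum_{i\ge1}f_{t-i}\omega_i$. Since $L_n$ is scale invariant, we assume that $f_j\to1$. Let $r$ be the first index with $f_r\ne0$, and write $S_t=\omega_1+\dots+\omega_t$.

The following lemma is the analogue for (1.2) of Theorem 1 and Proposition 1 of [9], and the argument is the same.

**Lemma 3.** *Identity (1.4) holds if the $\varepsilon_t$ are normal and independent of $\{\omega_t\}$. Moreover, $E_FL_n=\infty$ if $F\{0\}>0$ and $n>r$.*

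*Proof.* Let $V=\sum_{t<n}x_t^2$. If $EL_n<\infty$, then $x_n=0$ a.s. on $\{V=0\}$. The least squares predictor, set to zero on that event, has risk $\sigma^2(1+EL_n)$ for every $\beta$. On the other hand, under the prior $N(0,\tau^2)$ the Bayes risk is

$$\sigma^2+\sigma^2E\{x_n^2/(V+\sigma^2/\tau^2)\}.$$

Letting $\tau\to\infty$ proves (1.4). For the last claim, note that $L_n=\infty$ when $\omega_1=\dots=\omega_{n-r-1}=0\ne\omega_{n-r}$. □

The main result holds even after $L_n$ is truncated.

**Theorem 2.** *Assume (1.2). Let $F_n$ be any symmetric laws with $F_n\{0\}=0$. Then*

$$\liminf_{n\to\infty}nE_{F_n}\min(L_n,1)\ge2.\tag{3.1}$$

*If $nE_{F_n}\min(L_n,1)\to2$, there are constants $b_n>0$ such that $S_{\lfloor nu\rfloor}/b_n$, $0\le u\le1$, converges weakly to standard Brownian motion.*

*Proof.* For $n\ge2$, rescale $F_n$ so that $nE\min(\omega_1^2,1)=1$. This is possible because $F_n\{0\}=0$. Then

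$$\mu_n(dx)=n\min(x^2,1)F_n(dx)$$

is a probability measure on the compact space $[-\infty,\infty]$. Every subsequence has a further subsequence along which $\mu_n$ converges weakly to some $\mu$. We work along such a subsequence.

*Case 1: $\lambda=\mu\{\pm\infty\}>0$.* There are $K_n\to\infty$ such that $P(|\omega_1|>K_n)\ge\lambda/(2n)$ for large $n$. Also $P(|\omega_1|>1)\le1/n$. Thus the disjoint events

$$A_i=\{|\omega_i|>K_n,\ |\omega_j|\le1\text{ for all }j\le n,\ j\ne i\}$$

each have probability at least $\lambda/(2en)$.

Given $A_i$, the other innovations are independent and symmetric, with variance at most $2/n$. Hence, for $t\le n$,

$$E\{(x_t/\omega_i-f_{t-i})^2\mid A_i\}\le2K_n^{-2}\sup_jf_j^2.$$

Fix $0<\delta<1$. Since $f_j\to1$, it follows that $nL_n-n/(n-i)\to0$ in conditional probability given $A_i$, uniformly in $i\le(1-\delta)n$. Summing over these $i$ gives

$$\liminf nE\min(L_n,1)\ge\frac{\lambda}{2e}\log\frac1\delta.$$

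As $\delta$ is arbitrary, the lower limit is infinite.

*Case 2: $\mu\{\pm\infty\}=0$.* The function $(1-\cos ax)/\min(x^2,1)$, given the value $a^2/2$ at zero, is bounded and continuous on $\mathbb R$. Therefore $n(1-E\cos a\omega_1)\to\psi(a)$, where $v=\mu\{0\}$ and $\nu(dx)=\mu(dx)/\min(x^2,1)$ off zero. The associated Lévy process $X$ is symmetric and nonzero, and $S_n\Rightarrow X(1)$. By Skorokhod's theorem for row-wise i.i.d. arrays ([7], Theorem 16.14), $S_{\lfloor n\cdot\rfloor}\Rightarrow X$ in $D[0,1]$.

We next replace $S_t$ by $x_t$. For $b\ge1$, the probability that some $|\omega_i|$, $i\le n$, exceeds $b$ is at most $\mu_n(|x|>b)$. By tightness, this is uniformly small for large $b$. The variables $\omega_iI(|\omega_i|\le b)$ are centered, with variance at most $b^2/n$. With these in place of the $\omega_i$,

$$\max_{t\le n}E(x_t-S_t)^2\le\frac{b^2}n\sum_{j=0}^{n-1}(f_j-1)^2\to0.$$

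Consequently,

$$\Big(x_n,\ \frac1n\sum_{t<n}x_t^2\Big)\Rightarrow(X(1),Q(1)).$$

Under our conventions $x^2/q=\sup_h(2hx-h^2q)$, which is lower semicontinuous on $\mathbb R\times[0,\infty)$. Thus, for every $M>0$,

$$\liminf E\min(nL_n,n)\ge E\min\{X^2(1)/Q(1),M\}.$$

Letting $M\to\infty$ bounds the lower limit below by $\kappa(X)$, and Theorem 1 gives (3.1).

Finally, if the limit in (3.1) is 2, then Case 1 cannot occur, and the equality statement in Theorem 1 forces $\mu=\delta_0$. Hence $\mu_n\Rightarrow\delta_0$ along the whole sequence, and Case 2 gives the asserted convergence. □

**Corollary 1.** *Under (1.2), relation (1.5) holds. Thus, for normal disturbances independent of the regressor, the smallest minimax FPE over all symmetric innovation laws is $\sigma^2\{1+2/n+o(1/n)\}$.*

*Proof.* Lemma 3 and Theorem 2 give the lower bound. For normal $F$, Theorem 2 of [5], with independent disturbances, gives $nE_FL_n\to\kappa(W)=2$. □

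**Remark 2.** With independent disturbances, $\sigma^2L_n$ is the conditional excess error of least squares given the regressors. Its mean is infinite for $n>r$ when $F$ has infinite variance. The truncation in (3.1) keeps the bound informative for such laws.

## 4. The FPE under skewed innovations

A compensated Poisson process shows that Theorem 1 needs symmetry.

**Lemma 4.** *Let $X(u)=N(u)-u$, where $N$ is a Poisson process of rate one. Then $\kappa(X)<1.98$.*

*Proof.* The ratio $X^2(1)/Q(1)$ is 3 if $N(1)=0$, and 0 if $N(1)=1$. Suppose there are $k\ge2$ jumps, at times $1-v_i$ with $1>v_1>\dots>v_k>0$. Direct integration gives

$$Q(1)=\frac1{12}+\Big(v_1-\frac12\Big)^2+\sum_{i=2}^k\{(2i-3)v_i+v_i^2\}.\tag{4.1}$$

Moreover,

$$\kappa(X)=e^{-1}\Big(3+\sum_{k\ge2}I_k\Big),\qquad I_k=(k-1)^2\int_{1>v_1>\dots>v_k>0}\frac{dv}{Q(1)}.$$

For $k=2$, drop $v_2^2$ from (4.1) and integrate over $v_2$:

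$$I_2\le\int_0^1\log\frac{1/3+v^2}{1/12+(v-1/2)^2}\,dv=\log4<1.387.$$

The equality follows by substituting $w=|2v-1|$ in the integral of the logarithm of the denominator.

For $k\ge3$, use the spacings $g_i=v_i-v_{i+1}$, $0\le i\le k$, where $v_0=1$ and $v_{k+1}=0$. By (4.1),

$$Q(1)\ge\frac1{12}+\sum_{i=2}^k(i-1)^2g_i.$$

The Hermite–Genocchi formula states that the integral of $\phi^{(k)}(\sum z_ig_i)$ over this simplex is the divided difference $\phi[z_0,\dots,z_k]$. Taking $\phi(z)=\frac12z^2\log z$ with nodes $1,1,13,49$ gives

$$I_3\le48\,\phi[1,1,13,49]=\frac23\Big(\frac{49^2\log49-48}{48^2}-\frac{13^2\log13-12}{12^2}\Big)<0.739.$$

For $k=4$, drop $1/12$ and take $\phi(z)=\frac16z^3\log z$ with nodes $0,0,1,4,9$, the zero nodes being obtained by monotone convergence. Then

$$I_4\le\frac32\Big(\frac{9\log9}{40}-\frac{4\log4}{15}\Big)<0.188.$$

For the remaining terms, let $E_0,\dots,E_k$ be independent standard exponentials. If $z_i\ge0$ and $z_*=\max z_i>0$, then $1+sz_i\ge(1+sz_*)^{z_i/z_*}$. Hence

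$$E\frac1{\sum z_iE_i}=\int_0^\infty\prod_i(1+sz_i)^{-1}ds\le\frac1{\sum z_i-z_*}.$$

The vector $(E_i/\sum_jE_j)$ is uniform on the simplex and independent of $\sum_jE_j$, whose reciprocal has mean $1/k$. So, for $k\ge5$,

$$k!\,I_k\le\frac{k(k-1)^2}{\sum_{j=1}^{k-2}j^2}=\frac{6k(k-1)}{(k-2)(2k-3)}\le\frac{40}7.$$

Since $\sum_{k\ge5}1/k!<0.01$, these terms contribute less than $0.058$. Altogether, $\kappa(X)<5.372/e<1.98$. □

**Theorem 3.** *(i) Under (1.2), with the infimum taken over all laws other than the point mass at zero,*

$$\liminf_{n\to\infty}\ \inf_FnE_FL_n\ge3/4.$$

*(ii) If $x_t$ is a random walk, there are laws $F_n$ with mean zero, all moments finite and integrable characteristic functions, such that $\lim nE_{F_n}L_n<1.98$.*

*(iii) If $x_t$ is a random walk, there is a single continuous law $F$ with mean zero such that $\liminf nE_F\min(L_n,1)<1.98$.*

*Proof.* (i) By Lemma 3 we may assume $F\{0\}=0$. Let $E^*$ denote expectation given the order statistics of $\omega_1,\dots,\omega_{2n}$. Let $\bar\omega$ be the mean of these variables, and put

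$$z_i=\omega_i-\bar\omega,\qquad s^2=\frac1{2n-1}\sum_{i=1}^{2n}z_i^2,\qquad D=n^2\bar\omega^2+ns^2.$$

Then $D>0$ a.s. All constants and $o(1)$ terms below are nonrandom and independent of $F$. The formula for sampling without replacement is

$$E^*\Big(\sum a_i\omega_i\Big)^2=\bar\omega^2\Big(\sum a_i\Big)^2+s^2\Big\{\sum a_i^2-\frac1{2n}\Big(\sum a_i\Big)^2\Big\}.$$

Together with $f_j\to1$, it gives

$$E^*\sum_{t<n}S_t^2\le nD/3,\qquad\max_{t\le n}E^*(x_t-S_t)^2\le o(1)D.\tag{4.2}$$

Next, write $S_n=n\bar\omega+\sum_{i\le n}d_i$, where $d_i=(\omega_i-\omega_{n+i})/2$. Given the unordered pairs $\{\omega_i,\omega_{n+i}\}$, the $d_i$ have independent fair signs. Szarek's inequality [13] states that $E|\sum\pm a_i|\ge(\sum a_i^2/2)^{1/2}$ for such signs. Attaching a further sign to $n\bar\omega$ does not change the conditional law of $|S_n|$. Therefore

$$E^*|S_n|\ge E^*\Big\{\frac12\Big(n^2\bar\omega^2+\sum d_i^2\Big)\Big\}^{1/2}.\tag{4.3}$$

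Now $\sum d_i^2=(2n-1)s^2/4-H/2$, where $H=\sum_{i\le n}z_iz_{n+i}$. Since $\sum z_i=0$,

$$E^*z_1^2z_2^2\le s^4,\qquad E^*z_1z_2z_3z_4=\frac{3(\sum z_i^2)^2-6\sum z_i^4}{2n(2n-1)(2n-2)(2n-3)}\le\frac{Cs^4}{n^2}.$$

Thus $E^*H^2\le Cns^4$. By Chebyshev's inequality, $\sum d_i^2\ge(1/2-o(1))ns^2$ with conditional probability $1-o(1)$. So (4.3) is at least $(1/2-o(1))D^{1/2}$. The Cauchy–Schwarz inequality and (4.2) now yield

$$E^*L_n\ge\frac{\{(1/2-o(1))D^{1/2}\}^2}{(1/3+o(1))nD}=\frac{3/4-o(1)}n.$$

(ii) Let $X$ and $N$ be as in Lemma 4. We first make an observation. Suppose that variables $\xi_{n,t}$ satisfy

$$\max_{t\le n}|\xi_{n,t}-X(t/n)|\le\delta_n\tag{4.4}$$

for constants $\delta_n\to0$. Then $n\xi_{n,n}^2/\sum_{t<n}\xi_{n,t}^2\to X^2(1)/Q(1)$ a.s. Since $|X(u)|\ge1/3$ on $[1/3,2/3]$, this ratio is at most $C\{N(1)+2\}^2$ for large $n$. Its mean therefore tends to $\kappa(X)$.

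Take $\omega_i=X(i/n)-X((i-1)/n)+n^{-2}U_i$, where the $U_i$ are independent of $N$ and i.i.d. with the symmetric triangular density on $[-1,1]$. The law of $\omega_i$ has the stated properties, and $x_t$ satisfies (4.4) with $\delta_n=1/n$.

(iii) Let $F$ be the law of

$$U_1+\sum_{k\ge1}b_k(P_k-1/n_k),\qquad b_k=n_k^{3/4},$$

where $P_k$ is Poisson with mean $1/n_k$ and all variables are independent. The integers $n_k$ will be chosen to increase so fast that $\sum_{j>k}b_j/n_j\le n_k^{-3}$. In particular, the series converges in $L^1$ and has mean zero.

Take $n=n_k$. The $k$th terms of the innovations contribute a copy of $X(t/n)$ to $x_t/b_k$. With probability at least $1-n^{-2}$, all Poisson variables of higher index vanish up to time $n$. The higher terms then contribute at most $n^{-2}$ in absolute value.

The remaining terms form a centered random walk with finite eighth moment. By the Doob and Marcinkiewicz–Zygmund inequalities, its absolute value exceeds $b_k/k$ by time $n$ with probability at most $C_kk^8n^{-2}$. Here $C_k$ depends only on $n_1,\dots,n_{k-1}$, so we may also require $n_k\ge C_kk^9$.

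Thus $x_t/b_k$ satisfies (4.4), with $\delta_n=2/k$, outside an event of probability $o(1/n)$. That event contributes $o(1)$ to $nE\min(L_n,1)$. The observation in (ii) completes the proof. □

**Remark 3.** Each law in (ii) satisfies the assumptions on the innovations in [5], by Lemma 4 of that paper. Held fixed, it would give the constant 2 in the limit. For a random walk regressor, parts (i) and (ii) place the best distribution-free constant between $3/4$ and $1.98$. We have not determined its value.

## 5. The FPE under contemporary correlation

We return to symmetric innovations and allow $\varepsilon_t$ to depend on $\omega_t$. Put

$$K=\int_0^1W^2(u)\,du,\qquad m=E\frac{\{W^2(1)-1\}^2}{4K}.$$

This is the second moment of the limiting Dickey–Fuller $t$ statistic. Its numerical value is known to be about $1.14$ (see [10]). We need only the following bound.

**Lemma 5.** $1<m<\infty$.

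*Proof.* By the Cameron–Martin formula, $Ee^{-a^2K/2}=(\cosh a)^{-1/2}$. Under the law tilted by $e^{-a^2K/2}$, $W(1)$ is centered normal with variance $w=a^{-1}\tanh a$. Hence

$$m=\frac14\int_0^\infty\frac{a(3w^2-2w+1)}{(\cosh a)^{1/2}}\,da=\frac12E(Y+3/Y)-1,$$

where $Y=A\coth A$ and $P(A>a)=(\cosh a)^{-1/2}$. The integral is finite.

For $a\ge1/2$ we have $a\coth a\ge a+e^{-2a}\ge\log(2\cosh a)$. So $P(Y>y)\ge\sqrt2e^{-y/2}$ for $y\ge2$. The function $y+3/y$ is at least $2\sqrt3$, and its derivative is at least $1/4$, $2/3$ and $13/16$ on $[2,3]$, $[3,4]$ and $[4,\infty)$, respectively. Therefore

$$E(Y+3/Y)\ge2\sqrt3+2\sqrt2\Big\{\frac{e^{-1}-e^{-3/2}}4+\frac{2(e^{-3/2}-e^{-2})}3+\frac{13e^{-2}}{16}\Big\}>4.04.\qquad\square$$

For the rest of the section, set $v=1/m$ and $X=\sqrt v\,W+J$. Here $J$ is an independent compound Poisson process of rate $1-v$, whose jumps are $\pm1$ with equal probabilities. Thus $EX^2(t)=t$. Define

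$$M(t)=\int_0^tX(u-)\,dX(u)=\frac{X^2(t)-[X]_t}2,\qquad R(t)=E\frac{X^2(t)M^2(t)}{Q^2(t)}.$$

Anderson's inequality [1] says that shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. Hence, given $J$, the variable $Q(t)/t^2$ is stochastically larger than $vK$. Its conditional negative moments of every order are therefore bounded, uniformly in $t$ and $J$.

**Lemma 6.** *There is a $t>0$ with $tR(t)<2$.*

*Proof.* Let $T=M^2/Q$. We use the continuous-time form of the recursion of Lai and Wei [8]:

$$dT=Q^{-1}d(M^2-Q)+d\log Q-X^2M^2Q^{-2}\,dt.$$

The process $M^2-Q$ is a martingale with all moments finite, and $1/Q(u)\le1/Q(s)$ for $u\ge s>0$. So the first term has mean zero when integrated over $[s,t]$. This gives

$$\int_s^t\Big\{R(u)-\frac2u\Big\}du=E\log\frac{Q(t)}{t^2}-E\log\frac{Q(s)}{s^2}-ET(t)+ET(s).\tag{5.1}$$

Since $va^2/2\le\psi(a)\le a^2/2$, (2.3) implies

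$$Ee^{-\lambda K}\le Ee^{-\lambda Q(u)/u^2}\le Ee^{-\lambda vK}\qquad(\lambda,u>0).$$

By the formula $\log q=\int_0^\infty(e^{-\lambda}-e^{-\lambda q})\,d\lambda/\lambda$, the difference of the logarithmic terms in (5.1) is at most $-\log v$.

As $t\to\infty$, $X(t\,\cdot)/\sqrt t\Rightarrow W$ and $[X]_t/t\to1$. Fatou's lemma gives $\liminf ET(t)\ge m$.

We claim that $ET(s)\to vm$ as $s\to0$. Given no jump in $[0,s]$, the mean of $T(s)$ is exactly $vm$. Given $k\ge1$ jumps, $X(s\,\cdot)$ has on $[0,1]$ the law of $\sqrt{vs}\,W+J_k$, where $J_k$ is a nonzero step process whose law does not depend on $s$. So $s^2/Q(s)\to0$ in conditional probability. By the negative moment bound, its conditional $L^2$ norm $\gamma_k(s)$ is bounded uniformly in $k$ and $s$, and tends to zero for each $k\ge1$.

On the same event $[X]_s=vs+k$. For $s\le1$, the conditional $L^2$ norm of $M^2(s)$ is thus at most $Ck^4$. For $k=1$ it is at most $Cs$, because the squared jump cancels in $X^2(s)-[X]_s$. By the Cauchy–Schwarz inequality, paths with jumps contribute to $ET(s)$ at most

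$$C\gamma_1(s)+C\gamma_2(s)+C\sum_{k\ge3}\frac{k^4s^{k-2}}{k!}=o(1).$$

This proves the claim.

As $s\to0$ and $t\to\infty$, the upper limit of (5.1) is consequently at most

$$-\log v-m+vm=\log m-m+1,$$

which is negative by Lemma 5. Hence $R(u)<2/u$ for some $u$. □

**Theorem 4.** *Let $x_t$ be a random walk. There are constants $\kappa_1<2<\kappa_0$ and symmetric laws $F_n$, each with variance one, all moments finite and an integrable characteristic function, with the following property. Let $|\rho|\le1$ and*

$$\varepsilon_t=\rho\omega_t+(1-\rho^2)^{1/2}e_t,$$

*where the $e_t$ are i.i.d. standard normal and independent of $\{\omega_t\}$. Then*

$$\lim_{n\to\infty}nE_{F_n}\{x_n^2(\hat\beta_n-\beta)^2\}=\rho^2\kappa_1+(1-\rho^2)\kappa_0.\tag{5.2}$$

*Proof.* Take $t$ from Lemma 6 and set $\omega_i=(n/t)^{1/2}\Delta_i$, where $\Delta_i=X(it/n)-X((i-1)t/n)$. The law of $\omega_i$ has the stated properties. Put

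$$Q_n=\frac tn\sum_{i<n}X^2(it/n),\qquad M_n=\frac12\Big\{X^2(t)-\sum_{i\le n}\Delta_i^2\Big\}.$$

Integrating out the $e_i$ gives

$$nE\{x_n^2(\hat\beta_n-\beta)^2\}=\rho^2\,tE\frac{X^2(t)M_n^2}{Q_n^2}+(1-\rho^2)\,tE\frac{X^2(t)}{Q_n}.$$

We have $(M_n,Q_n)\to(M(t),Q(t))$ in probability. By Burkholder's inequality, $M_n$ is bounded in every $L^p$. By Anderson's inequality, $Q_n$ is stochastically larger than $(vt/n)\sum_{i<n}W^2(it/n)$. Each negative moment of the latter is bounded for large $n$, by Lemma 3 of [5]. Both ratios are therefore uniformly integrable for large $n$.

This proves (5.2), with $\kappa_1=tR(t)<2$ and $\kappa_0=\kappa(X(t\,\cdot))$. Since $X$ is symmetric and has jumps, Theorem 1 gives $\kappa_0>2$. □

The case $\rho=\beta=1$ of Theorem 4 is the random walk model of [4] and [14]. In that model, symmetric innovations depending on $n$ can thus lower the least squares constant below 2, whereas Corollary 1 rules this out for independent disturbances. Our argument gives strict inequality but does not measure the gap.

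The direction of the effect is also worth noting. For a fixed law, Ing and Sin found that stronger contemporary correlation increases the limiting mean squared error of $n(\hat\beta_n-\beta)$ and leaves the FPE constant unchanged. Along the laws of Theorem 4, stronger correlation makes the FPE constant strictly smaller.
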